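\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathbf{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\acov}{\mathrm{acov}}
\newcommand{\eps}{\varepsilon}
\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]
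\title{\large\textbf{THE EXACT COST OF UNKNOWN TIME LAGS IN THE ESTIMATION OF FREQUENCY DOMAIN CAUSAL EFFECTS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Frequency domain causal effects in a structural vector autoregressive (SVAR) process are rational functions of its coefficients. Reiter, Wahl, Hegerl and Runge proved that least squares on the true time lags estimates them optimally among differentiable functions of the sample autocovariances. They asked what is optimal when only the process graph and a bound $q$ on the order are known. We determine the asymptotic minimax risk over all estimators, with its exact constant, when the unknown time series graph has at most $s$ lagged relations and the sample size $T$ satisfies $q^3/T\to0$. If $s$ is unrestricted, or if $s\gg\sqrt q$, least squares on all candidate lags is optimal. If $1\ll s\ll\sqrt q$, the risk is $\kappa\rho\,s^2\log(q/s^2)/T$. The factor $\kappa$ is computed from the asymptotic covariances for known lags. The factor $\rho$ is given by an obstacle problem for subharmonic functions, and falls from $2$ for $s=q^{o(1)}$ to $4/\pi$ for $s=q^{1/2-o(1)}$. The bound is attained by a blockwise transformation of the least squares coefficients. The constant appears to be new even for the sum of a sparse Gaussian mean vector.
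\end{abstract}

\section{Introduction}
Scientists often know which processes act on one another without knowing how long these actions take. Causal time series models separate the two kinds of knowledge. The time series graph lists every direct effect with its delay, whereas the process graph records only which pairs of processes are linked. For SVAR processes, effects along paths of the process graph have a compact description in the frequency domain \cite{process}. Each such effect collects contributions from all delays, so ignorance of the delays matters for its estimation.

Reiter, Wahl, Hegerl and Runge \cite[Theorem 1]{source} identified the best estimator of these effects when the time series graph is known: regress each process on its true lagged parents and substitute the coefficients. The competitors in their theorem are the consistent differentiable functions of finitely many sample autocovariances, as in the result of Guo and Perkovi\'c \cite{guo} for independent observations. They left open which estimator is optimal if one knows only the process graph and a bound $q$ on the order. We answer this question, with all estimators admitted as competitors. As in \cite{source}, the noise is Gaussian, no process is hidden, and the contemporaneous graph is given. We also allow a bound $s$ on the number of lagged relations, since the advantage of knowing the lags is greatest when there are few of them.

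Related work treats inference for single coefficients of sparse autoregressions \cite{online}, for dynamic effects in the time domain \cite{yu}, and for linear models with latent confounding \cite{mareis}. The results closest to ours concern the sum of an $s$-sparse vector in $\R^q$ observed in white noise. Following Cai and Low \cite{cailow04}, Collier, Comminges and Tsybakov \cite{cct} showed that its minimax risk has order $s^2\log(1+q/s^2)$; see \cite{caiguo} for regression with independent observations. The form of our rate and the transition at $\sqrt q$ are therefore due to these authors. Their bounds match up to constant factors. Sharp constants are known for the detection of a sparse vector \cite{ingster,donoho}, but we are not aware of an earlier determination of the constant for estimating its sum. The two constants turn out to differ.

Section \ref{sec:prelim} fixes the model and the notion of risk. Section \ref{sec:constants} introduces the two constants in our bound. One depends on the process and the effect, the other only on the relative size of $s$ and $q$. Section \ref{sec:efficiency} states the efficiency theorems and describes the optimal estimator. Section \ref{sec:discussion} discusses their limits. The proofs are in the appendix.

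\section{Preliminaries}\label{sec:prelim}
\subsection{Graphs and time lags}
Let $V$ index $m$ processes. We are given a directed process graph $G$ on $V$, which may have cycles, and an acyclic subgraph $\mathcal G_0$ of contemporaneous links. Both may contain superfluous links. A \emph{lagged relation} is a triple $(u,v,k)$, standing for an effect of $u$ on $v$ with delay $k$. The candidates of order at most $q\ge1$ form the set
\[
\Lag^q=\{(u,v,0):u\to v\text{ in }\mathcal G_0\}\cup\{(u,v,k):u\to v\text{ in }G\text{ or }u=v,\ 1\le k\le q\}.
\]
We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line.

\subsection{SVAR processes}
A coefficient vector $\Phi=(\phi_{u,v}(k))\in\R^{\Lag^q}$ and positive variances $\Omega=(\omega_v)$ define the equations
\[
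X_v(t)=\sum_{u,k}\phi_{u,v}(k)X_u(t-k)+\eta_v(t),
\]
where the $\eta_v(t)\sim\N(0,\omega_v)$ are independent. The support of $\Phi$ is the time series graph. Let $\varphi(\zeta)$ be the matrix of lag polynomials $\varphi_{u,v}(\zeta)=\sum_k\phi_{u,v}(k)\zeta^k$. The parameter is \emph{stable} if $\Id-\varphi(\zeta)$ is invertible for $|\zeta|\le1$. We observe the stationary solution at times $1-q,\dots,T$. The information matrix is
\[
\I_{(u,v,k),(u',v',k')}=\mathbf 1\{v=v'\}\,\omega_v^{-1}\,\E[X_u(t-k)X_{u'}(t-k')].
\]
For $\Lag\subset\Lag^q$, let $\hat\Phi^{\Lag}$ be the ordinary least squares (OLS) estimator that uses the relations in $\Lag$.

\subsection{Causal quantities in the frequency domain}
Efficiency is a local notion, so we fix a stable reference parameter $(\Phi^\circ,\Omega^\circ)$ with finite support $\Lag^\circ\subset\Lag^q$. A circle marks quantities evaluated there. Fix a frequency $z\in\C$ with $|z|=1$. Our target is
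\[
\tau=F(\varphi(z))\in\R^r,
\]
where $F$ is twice continuously differentiable, in the real sense, near $\varphi^\circ(z)$. This covers the link functions $\varphi_{u,v}/(1-\varphi_{v,v})$ and all vectors of sums of (weighted) path functions in \cite[Theorem 1]{source}, wherever they are defined. Plug-in estimators are set to zero outside the domain of $F$.

Let $A$ be the Jacobian of $\Phi\mapsto\tau$ at $\Phi^\circ$. Thus $Ah=dF(\varphi^\circ(z))[h(z)]$, where $h(z)$ is the matrix of lag polynomials of $h$. The columns of $A$ are uniformly bounded. For a finite set $\Lag$ of candidate relations put
\begin{equation}\label{eq:acov}
\acov^{\Lag}=A_{\Lag}(\I^\circ_{\Lag,\Lag})^{-1}A_{\Lag}^\top .
\end{equation}
For fixed $\Lag\supset\Lag^\circ$ this is the asymptotic covariance of the OLS plug-in estimator $\hat\tau^{\Lag}$ studied in \cite{source}.

\subsection{Asymptotic minimax risk}
The quantities $q$, $s$ and $\Lag$ may depend on $T$. Throughout we assume
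\begin{equation}\label{eq:standing}
q^3/T\to0,\qquad \delta_T\to0,\qquad \delta_T\sqrt{T/q}\to\infty .
\end{equation}
The first condition is the classical one for autoregressions of growing order \cite{berk,lewis}. The radius $\delta_T$ may tend to zero arbitrarily slowly. For $\Lag^\circ\subset\Lag\subset\Lag^q$ define
\[
\mathcal P(\Lag,s)=\{(\Phi,\Omega):\supp\Phi\subset\Lag,\ |\supp\Phi|\le s,\ \|\Phi-\Phi^\circ\|_1+|\Omega-\Omega^\circ|\le\delta_T\}.
\]
We say that the \emph{asymptotic minimax risk} is $\psi_T^2$, and write $\mathcal R(\Lag,s)\sim\psi_T^2$, if the lower and upper limits as $T\to\infty$ of
\[
\inf_{\tilde\tau}\ \sup_{\mathcal P(\Lag,s)}\ \E\min\{|\tilde\tau-\tau|^2/\psi_T^2,\ M\}
\]
both tend to $1$ as $M\to\infty$. The infimum runs over all estimators, including randomised ones. The loss is truncated because rational functions of $\hat\Phi^\Lag$ need not have moments.

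\section{The constants in the efficiency bound}\label{sec:constants}
\subsection{The least favourable group of lags}
The first constant is
\[
\kappa=\sup_J\frac{\|\acov^J\|}{|J|^2},
\]
where $J$ ranges over the finite non-empty sets of candidate relations, of any order, with positive lags. Equivalently, $\kappa$ is the smallest number such that
\begin{equation}\label{eq:kappa}
|Ah|\le\sqrt\kappa\,|\supp h|\,(h^\top\I^\circ h)^{1/2}
\end{equation}
for all $h$ supported on such sets. Since $\|\acov^J\|\le C|J|$, it is finite. It is positive unless $\tau$ has zero derivative in every coefficient with positive lag.

Neighbouring coefficients can mask each other, so the supremum need not be attained by a single lag. Small groups of correlated regressors play a similar role in variable selection \cite{jin}.

\begin{example}
Let $G$ be $u\to v$ and let $\tau$ be the link function at $z=-1$. At the reference parameter, let $X_u$ be an AR(1) process with coefficient $a\in[0,1)$ and variance one, and let $X_v$ be independent standard white noise. Only relations $(u,v,k)$ contribute to \eqref{eq:acov}. If $J$ consists of $j$ of them, with successive gaps $g_1,\dots,g_{j-1}$, the Markov property gives
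\[
\|\acov^J\|=1+\sum_i\frac{(1-(-a)^{g_i})^2}{1-a^{2g_i}}\le1+(j-1)\frac{1+a}{1-a},
\]
with equality for consecutive lags. Hence $\kappa=\max\{1,1/(2-2a)\}$. Isolated lags are least favourable for $a\le1/2$, and adjacent pairs for $a\ge1/2$.
\end{example}

\subsection{An obstacle problem}
For $\beta\in[0,\infty]$, let $\U_\beta$ be the set of subharmonic functions $U$ on $\C$ with
\begin{equation}\label{eq:obstacle}
U(w)\le|w|^2-1,\qquad U(w)\le(\im w)^2+\beta,\qquad U\le0\text{ on }\R .
\end{equation}
The second constant is
\[
\rho(\beta)=\inf\{x^2:x>0\text{ and }U(x)=0\text{ for some }U\in\U_\beta\}.
\]
In the proofs, $U$ is the rescaled logarithm of the mean function of an estimator of one coefficient, continued to the complex plane. The three constraints bound the variance at a zero coefficient, the variance at a non-zero coefficient, and the bias.

\begin{proposition}\label{prop:rho}
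The function $\rho$ is non-increasing. It satisfies $\rho(0)=2$, $\rho(\beta)<2$ for $\beta>0$, and $\rho(\infty)=\lim_{\beta\to\infty}\rho(\beta)=4/\pi$.
\end{proposition}

\section{Asymptotic efficiency}\label{sec:efficiency}
\subsection{Graphs with many lagged relations}
We first describe when least squares cannot be improved.

\begin{theorem}\label{thm:dense}
Let $\Lag^\circ\subset\Lag\subset\Lag^q$ and $\tr\acov^\Lag\ge c|\Lag|>0$. If $s\ge|\Lag|$ or $s^2/|\Lag|\to\infty$, then
\[
\mathcal R(\Lag,s)\sim\tr(\acov^\Lag)/T,
\]
and the OLS estimator $\hat\tau^\Lag$ attains this risk.
\end{theorem}

For fixed $\Lag$ this is an instance of the local asymptotic minimax theorem \cite{vaart}. With $\Lag=\Lag^\circ$, applied to linear combinations of the coordinates of $\tau$, it gives the bound of \cite[Theorem 1]{source} in minimax form over all estimators. With $\Lag=\Lag^q$ it shows that OLS on all candidates is optimal when only the graphs and the order bound are known. It remains optimal under any sparsity bound $s\gg\sqrt q$. For $\Lag=\Lag^q$ and $q\to\infty$, the trace condition follows from $\kappa>0$, because $z^k$ is close to $1$ for a positive proportion of the lags $k$.

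\subsection{Graphs with few lagged relations}
Our main result concerns the range below $\sqrt q$. From now on $n=\log(q/s^2)$.

\begin{theorem}\label{thm:sparse}
Let $\kappa>0$ and suppose that
\begin{equation}\label{eq:regime}
s\to\infty,\qquad s^2/q\to0,\qquad (\log s)/n\to\beta\in[0,\infty].
\end{equation}
Then
\[
\mathcal R(\Lag^q,s)\sim\psi_T^2:=\kappa\,\rho(\beta)\,\frac{s^2\log(q/s^2)}{T}.
\]
Moreover, for every $\gamma>0$ there is an estimator $\check\tau$ such that the probability of $|\check\tau-\tau|>(1+\gamma)\psi_T$ tends to zero uniformly on $\mathcal P(\Lag^q,s)$.
\end{theorem}

The factor $\rho(\beta)$ equals $2$ for $s=q^{o(1)}$ and $4/\pi$ for $s=q^{1/2-o(1)}$. For comparison, the estimator of \cite{source} that is given the true lags has risk $O(s/T)$, which is $o(\psi_T^2)$. OLS on all candidates has risk of order $q/T$, so its relative efficiency tends to zero.

\subsection{The optimal estimator}\label{sec:estimator}
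The estimator uses the following substitute for a threshold rule.

\begin{lemma}\label{lem:rule}
Assume \eqref{eq:regime}. Fix a dimension $D$ and $x>\sqrt{\rho(\beta)}$. There are maps $f=f_T:\R^D\to\R^D$ such that for $Y\sim\N(\vartheta,\Id)$, uniformly in $\vartheta\in\R^D$:
\begin{enumerate}
\item[(i)] $\E_\vartheta f(Y)-\vartheta$ is a multiple of $\vartheta$ and has norm at most $(x+o(1))\sqrt n$;
\item[(ii)] $\E_0|f(Y)|^2=O(e^{-n})$ and $\E_\vartheta|f(Y)-\vartheta|^2=o(sn)$.
\end{enumerate}
\end{lemma}

Choose $\eps\in(0,1)$, a block length $b$, and $x\in(\sqrt{\rho(\beta)},2)$. All matrices are indexed by $\Lag^q$. Put $\bar P=(1+\eps)(\I^\circ)^{-1}$. Let $\hat P$ be the usual estimate of $\I^{-1}$, whose block for $v$ is the residual variance times the inverse sample second moment matrix of the regressors.
\begin{enumerate}
\item Compute $Y=\sqrt T\,\hat\Phi^{\Lag^q}+(\bar P-\hat P)_+^{1/2}\xi$, where $\xi$ is an independent standard normal vector and $+$ denotes the positive part.
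\item Partition the integers into intervals of length $b$. The relations whose lags lie in one interval form a block $B$. Replace each $Y_B$ by $(\bar P_{B,B})^{1/2}f((\bar P_{B,B})^{-1/2}Y_B)$.
\item Average over the $b$ possible partitions and divide by $\sqrt T$. Call the result $\check\Phi$, and put $\check\tau=F(\check\varphi(z))$.
\end{enumerate}
The bound is approached as $\eps\to0$, $b\to\infty$ and $x^2\to\rho(\beta)$. The vector $\check\Phi$ involves neither $F$ nor $z$. Blocking and averaging over translations are borrowed from wavelet estimation \cite{cai99,coifman}. The map $f$ is built from Hermite polynomials, a device used for other functionals in \cite{cailow11}.

\begin{remark}
The reference parameter enters only through $\bar P$. The proof works for every deterministic $\bar P$ between $(1+\eps/2)(\I^\circ)^{-1}$ and $(1+\eps)(\I^\circ)^{-1}$. By a union bound it also works for a random $\bar P$ that, with probability tending to one, lies in a deterministic list of boundedly many such matrices. One obtains such a choice by rounding the residual variances and the sample autocovariances up to a large fixed lag to a fine grid.
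\end{remark}

\begin{remark}
Lemma \ref{lem:rule} with $D=1$ and Lemma \ref{lem:prior} below also give the minimax mean squared error for the sum of an $s$-sparse vector in $\R^q$ in standard Gaussian noise. Under \eqref{eq:regime} it is $(\rho(\beta)+o(1))s^2\log(q/s^2)$, which sharpens the rate in \cite{cct}.
\end{remark}

\section{Discussion}\label{sec:discussion}
With unknown lags, the error in a frequency domain effect has two possible sources. Above $\sqrt q$ relations it is the variance of least squares. Below $\sqrt q$ it is the bias from small groups of coefficients whose contributions at the frequency $z$ have the same phase. In both cases the covariance formula of \cite{source} determines how the risk depends on the process, through its trace in the first case and through $\kappa$ in the second.

We have not determined the constant for $q\to\infty$ when $s$ stays bounded or is of exact order $\sqrt q$. For $0<\beta<\infty$ we know $\rho(\beta)$ through the obstacle problem but not in closed form. The estimator uses the bound $s$; in the sequence model, adaptation to $s$ is known to carry an additional cost \cite{cctv}. The condition $q^3/T\to0$ comes from the Gaussian approximation, and we do not claim that it is necessary. Hidden processes are not covered.

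\appendix
\section{Technical preliminaries}
\subsection{Subharmonic functions and Gaussian vectors}
Besides the maximum and Phragm\'en--Lindel\"of principles \cite{ransford}, we use the following facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem 4.4.2]{horm1} If $W\not\equiv-\infty$ is subharmonic on $\C$ and $\int|g|^2e^{-W}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-W}(1+|w|^2)^{-2}\le\int|g|^2e^{-W}$.
\item[(F2)] \cite[Theorem 4.1.9]{horm2} Let $U_j$ be subharmonic on $\C$, locally uniformly bounded above, and bounded below at one point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U$, and $\limsup U_j\le U$ everywhere along it.
\item[(F3)] If $U\le|w|^2$ is subharmonic and $U\le\gamma$ on $[x-1,x+1]$, with $\gamma\ge0$, then $U(x+iy)\le\gamma+C(1+x^2)|y|$ for $|y|\le1$. This is the two-constants theorem \cite{ransford} in a half-disc, whose arc has harmonic measure $(4/\pi)\arctan|y|$ at $x+iy$.
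\item[(F4)] \cite{bargmann} Let $g$ be entire on $\C^D$ with $\|g\|_*^2:=\pi^{-D}\int|g(\zeta)|^2e^{-|\zeta|^2}<\infty$. Replacing the monomials in its Taylor series by Hermite polynomials gives a function $f$ with $\E_\vartheta f(Y)=g(\vartheta)$ on $\R^D$ and $\E_0|f(Y)|^2=\|g\|_*^2$.
\item[(F5)] \cite[Proposition 3.1]{lnp} Let $Z$ be a centred random vector and $\Gamma$ a random matrix with $\E[Zg(Z)]=\E[\Gamma\nabla g(Z)]$ for all test functions $g$. Then $Z$ can be coupled with $\xi\sim\N(0,\Id)$ so that $\E|Z-\xi|^2\le\E\|\Gamma-\Id\|_F^2$.
\item[(F6)] If $P\succeq c\Id$, the total variation distance between $\N(a,P)$ and $\N(a',P')$ is at most $C(|a-a'|+\|P-P'\|_F)$. This follows from Pinsker's inequality.
\end{enumerate}

\begin{lemma}\label{lem:variance}
Let $(\xi_B)_B$ be jointly Gaussian standard normal vectors with joint covariance $R$. For square integrable real functions $g_B$, we have $\Var\sum_Bg_B(\xi_B)\le\|R\|\sum_B\Var g_B(\xi_B)$.
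\end{lemma}
\begin{proof}
Hermite components of different degrees are orthogonal. In degree $k\ge1$, the variance of the sum is $k!$ times the quadratic form of the block matrix $[R_{B,B'}^{\otimes k}]$ in the coefficient tensors. The matrix $\|R\|\Id-[R_{B,B'}^{\otimes k}]$ is a principal submatrix of $(\|R\|\Id-R)\otimes R^{\otimes(k-1)}$, so it is positive semi-definite.
\end{proof}

\subsection{Gaussian approximation}
Fix $\Lag^\circ\subset\Lag\subset\Lag^q$, put $d=|\Lag|\le Cq$, and index all matrices by $\Lag$. By a Neumann series, all parameters in $\mathcal P(\Lag,d)$ are stable for large $T$. Their spectral densities are uniformly bounded above and below, and differ from the reference density by at most $C(\|\Phi-\Phi^\circ\|_1+|\Omega-\Omega^\circ|)$. Hence
\begin{equation}\label{eq:info}
c\Id\preceq\I\preceq C\Id,\qquad\|\I-\I^\circ\|\le C(\|\Phi-\Phi^\circ\|_1+|\Omega-\Omega^\circ|).
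\end{equation}
Let $\hat\I$ be $\I$ with expectations replaced by averages over $t=1,\dots,T$. Define the score
\[
S_{(u,v,k)}=T^{-1/2}\omega_v^{-1}\sum_{t=1}^TX_u(t-k)\eta_v(t).
\]
Order the noise variables by time and then along $\mathcal G_0$. The summands are martingale differences, so $S$ is centred with covariance $\I$. Also $\sqrt T(\hat\Phi^\Lag-\Phi)=\hat\I^{-1}S$.

\begin{lemma}\label{lem:coupling}
Uniformly on $\mathcal P(\Lag,d)$ there is a coupling with $S'\sim\N(0,\I)$ such that
\[
\E\|\hat\I-\I\|_F^2+\E|S-S'|^2\le Cq^2/T,\qquad|\sqrt T(\hat\Phi^\Lag-\Phi)-\I^{-1}S'|=o_p(1).
\]
For $\Lag=\Lag^q$, the law of the vector $Y$ of Section \ref{sec:estimator} is within $o(1)$ of $\N(\sqrt T\Phi,\bar P)$ in total variation.
\end{lemma}
\begin{proof}
Each entry of $\hat\I$ is a sample covariance of Gaussian processes with bounded spectral densities, so its variance is $O(1/T)$. Write $S_i=e^\top Q_ie$, where $e$ is the standardised noise sequence. The operator $Q_i$ is symmetric, with trace zero, rank at most $2T$ and norm at most $C/\sqrt T$. Gaussian integration by parts gives $\E[Sg(S)]=\E[\Gamma\nabla g(S)]$ with $\Gamma_{ij}=2e^\top Q_iQ_je$. This entry has mean $\I_{ij}$ and variance at most $8\|Q_iQ_j\|_F^2\le C/T$. Applying (F5) to $\I^{-1/2}S$ gives the coupling. Since $|S|=O_p(\sqrt q)$, we get $|\hat\I^{-1}S-\I^{-1}S'|=O_p(q^{3/2}/\sqrt T)=o_p(1)$.

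The residual variances have error $O_p(T^{-1/2}+q/T)$, so $\|\hat P-\I^{-1}\|_F=o_p(1)$. By \eqref{eq:info}, $\bar P-\I^{-1}\succeq c\Id$ eventually. By (F6), the law of $Y$ given the data and $S'$ is within $o_p(1)$ of $\N(\sqrt T\Phi+\I^{-1}S',\bar P-\I^{-1})$. Averaging proves the last claim.
\end{proof}

For the lower bounds we need an approximation in the other direction. Let $\mathbb P_\theta$ be the law of the data under $(\Phi^\circ+\theta/\sqrt T,\Omega^\circ)$.

\begin{lemma}\label{lem:transfer}
There are Markov kernels, not depending on $\theta$, that map $\N(\theta,(\I^\circ)^{-1})$ to within $o(1)$ of $\mathbb P_\theta$ in total variation. For every fixed $C_0$ this holds uniformly over
\begin{equation}\label{eq:local}
|\theta|^2\le C_0\sqrt q,\qquad\|\theta\|_1\le C_0\sqrt q .
\end{equation}
\end{lemma}
\begin{proof}
Let $S^\circ$ be the score computed from the residuals at $\Phi^\circ$. Put $\tilde S=S^\circ+\sigma\xi$, where $\sigma=q^{1/2}T^{-1/4}$ and $\xi$ is an independent standard normal vector, which we adjoin to the data. Note that $\sigma q^{1/4}\to0$ and $q^{5/4}T^{-1/2}=o(\sigma)$.

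Under $\mathbb P_\theta$ we have $S^\circ=S+\hat\I\theta$. By \eqref{eq:info} and \eqref{eq:local}, $\|\I-\I^\circ\|_F=O(q/\sqrt T)$, and the same holds for the square roots of these matrices. Lemma \ref{lem:coupling} gives $\|\hat\I-\I^\circ\|_F=O_p(q/\sqrt T)$. It also couples $S^\circ$ with an $\N(\I^\circ\theta,\I^\circ)$ vector at distance $O_p(q^{5/4}T^{-1/2})=o_p(\sigma)$. So the law of $\tilde S$ is within $o(1)$ of $\N(\I^\circ\theta,\I^\circ+\sigma^2\Id)$. By (F6) it is also within $o(1)$ of $\N(\I^\circ\theta,\I^\circ)$.

Next we show that $\tilde S$ is almost sufficient. Since $\mathcal G_0$ is acyclic, the likelihood ratio is
\[
p_\theta=\frac{d\mathbb P_\theta}{d\mathbb P_0}=p_\theta^{\rm init}\exp(\theta^\top S^\circ-\theta^\top\hat\I\theta/2),
\]
where $p^{\rm init}_\theta$ belongs to the first $q$ observations. Their two covariance matrices differ by $O(q/\sqrt T)$ in Frobenius norm, so $p_\theta^{\rm init}\to1$ in $\mathbb P_\theta$-probability. Put $\tilde p_\theta=\exp(\theta^\top\tilde S-\theta^\top\I^\circ\theta/2)$. We have $\sigma|\theta|\to0$ and $\theta^\top(\hat\I-\I^\circ)\theta=O_p(q^{3/2}/\sqrt T)$. Therefore $\tilde p_\theta/p_\theta\to1$ in $\mathbb P_\theta$-probability, and $\E_0\min(p_\theta,\tilde p_\theta)\to1$.

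Under $\mathbb P_0$, the variable $\theta^\top S^\circ$ is a centred quadratic form $e^\top Qe$, with $\|Q\|\le C\|\theta\|_1/\sqrt T$ and $2\|Q\|_F^2=\theta^\top\I^\circ\theta$. Thus
\[
\log\E_0\tilde p_\theta=\sigma^2|\theta|^2/2+O(\|Q\|\,\|Q\|_F^2)\to0 .
\]
It follows that $\E_0|p_\theta-\tilde p_\theta|\to0$.

Since $\tilde p_\theta$ is a function of $\tilde S$, the conditional law of the data given $\tilde S$ under $\mathbb P_0$ reproduces $\tilde p_\theta\,d\mathbb P_0$ from its $\tilde S$-marginal. That marginal is within $o(1)$ of $\N(\I^\circ\theta,\I^\circ)$. Multiplication by $\I^\circ$, followed by this conditional law, is the required kernel.
\end{proof}

\section{Asymptotic theory}
\subsection{Proof of Proposition \ref{prop:rho}}
The sets $\U_\beta$ increase with $\beta$, so $\rho$ is non-increasing.

\emph{The case $\beta=0$.} For real $x$, the harmonic function
\begin{equation}\label{eq:harm}
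U_x(w)=-\re(w-x)^2=(\im w)^2-(\re w-x)^2
\end{equation}
satisfies $U_x\le|w|^2-x^2/2$. Hence $U_{\sqrt2}\in\U_0$ and $\rho(0)\le2$. Conversely, let $U\in\U_0$. The function $U+\re(w^2)$ is bounded above on the strip $1/\sqrt2\le\re w\le\sqrt2$. It is at most $0$ on the left edge and at most $2$ on the right edge, so it is at most $2\sqrt2\re w-2$ in the strip. Thus $U(x)\le-(x-\sqrt2)^2<0$ for $1/\sqrt2\le x<\sqrt2$. For smaller $x>0$ we have $U(x)\le x^2-1<0$.

\emph{The case $\beta=\infty$.} Put $\lambda=2/\sqrt\pi$ and $\mathcal H=\{w:\re(w^2)>\lambda^2/2,\ \re w>0\}$. With the principal square root, define
\[
U_*(w)=2\re\int_\lambda^w\sqrt{\lambda^2-\zeta^2}\,d\zeta\qquad\text{on }\mathcal H\setminus[\lambda,\infty).
\]
This extends continuously by zero to the slit $[\lambda,\infty)$. Set $U_*(w)=U_*(-w)$ on $-\mathcal H$, and $U_*=|w|^2-1$ elsewhere.

On the hyperbola $\partial\mathcal H$ we have $\sqrt{\lambda^2-w^2}=\bar w$, so the two formulas have the same gradient there. At the vertex $\lambda/\sqrt2$ the first gives $\lambda^2/2-\pi\lambda^2/4$, which equals $|w|^2-1$. Hence $U_*$ is $C^1$ across the hyperbola. At a point $x$ of the slit, its vertical derivative jumps upwards by $4\sqrt{x^2-\lambda^2}$. So $U_*$ is locally Lipschitz and subharmonic.

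In $\mathcal H$, the number $\lambda^2-w^2$ has the same imaginary part as $\bar w^2$ and a smaller real part. Hence $\re\sqrt{\lambda^2-w^2}\le\re w$. It follows that $|w|^2-1-U_*$ is non-decreasing from left to right in $\mathcal H$, and so is non-negative. On the real line, $U_*$ is negative on $(-\lambda,\lambda)$ and zero elsewhere. Thus $U_*\in\U_\infty$ and $\rho(\infty)\le\lambda^2$.

Now let $U\in\U_\infty$. The difference $U-U_*$ is subharmonic on $\mathcal H\setminus[\lambda,\infty)$, non-positive on its boundary, and at most $C(1+|w|^2)$. The map $\zeta=w^2-\lambda^2/2$ sends the upper and lower halves of $\mathcal H$ to quadrants. There the difference is bounded above on the boundary and grows at most linearly. By the Phragm\'en--Lindel\"of principle it is bounded above. The maximum principle on $\mathcal H\setminus[\lambda,\infty)$ now gives $U\le U_*$. So $U<0$ on $(0,\lambda)$, and $\rho(\infty)=4/\pi$.

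\emph{The remaining claims.} We use a scaling rule. Suppose $U$ is subharmonic, vanishes at $x>0$, and satisfies \eqref{eq:obstacle} with $|w|^2-a$ in place of $|w|^2-1$, where $a>0$. Then $a^{-1}U(\sqrt a\,w)$ belongs to $\U_{\beta/a}$, so $\rho(\beta/a)\le x^2/a$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $|w|\ge1$ we have $|U_*|\le C|w|^2$ and $|\nabla U_*|\le C|w|$. So the distributional Laplacian of $\chi(\mu\log|w|)U_*$ is at least $-C\mu$ for $0<\mu<1$. Given $\eps\in(0,1)$, the function
\[
(1-\eps)\chi(\mu\log|w|)U_*(w)+\eps(\im w)^2
\]
is therefore subharmonic for small $\mu$. The scaling rule applies with $a=1-\eps$, $x=\lambda$ and some finite $\beta$. Hence $\rho(\beta)\to4/\pi$.

Finally, take $\beta_1<\infty$ and $U\in\U_{\beta_1}$ vanishing at some $x\in[1,\sqrt2)$. Apply the rule to $tU+(1-t)U_x$, for which $a=t+(1-t)x^2/2>x^2/2\ge1/2$. This gives $\rho(2t\beta_1)<2$ for every $t\in(0,1)$. \qed

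\subsection{Proof of Lemma \ref{lem:rule}}
If $\beta=0$, take $f(y)=(1-x\sqrt n/|y|)_+\,y$. This map commutes with orthogonal transformations and satisfies $|f(y)-y|\le x\sqrt n$. That gives (i) and the second part of (ii). The first part follows from the Gaussian tail, since $x^2>2$.

Let $\beta>0$. By Proposition \ref{prop:rho} there are a finite $\beta_1\in(0,\beta]$, a function $U\in\U_{\beta_1}$ and $x_0\in[1,x)$ with $U(x_0)=0$. Choose $x_1\in(x_0,x)$ and $\eps>0$ with $a:=(x_0/x_1)^2+2\eps<1$. Put
\[
U^{(1)}(w)=(1-\eps/4)\,U(x_0w/x_1),\qquad\gamma=\eps\min\{1,\beta_1,(x-x_1)^2\}/100 .
\]

\emph{Step 1: an entire function concentrated near $x_1$.} Let $\tilde U$ be the convolution of $U^{(1)}$ with a radial mollifier of small radius $\mu$. It is smooth and subharmonic, and $\tilde U(x_1)\ge0$. Let $\chi$ be a smooth cut-off that equals $1$ near $x_1$ and has compact support in $\{\tilde U\ge-\mu\}$. Solve $\bar\partial v=\bar\partial\chi$ by (F1), with $W=n\tilde U/2+2\log|w-x_1|$. The singularity of the weight forces $v(x_1)=0$. So $H=\chi-v$ is entire, $H(x_1)=1$, and
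\[
\int|H|^2e^{-n\tilde U/2}(1+|w|^2)^{-3}\le C_\mu e^{n\mu/2}.
\]
The mean value inequality on discs of radius $\mu$ gives
\[
|H(w)|^2\le C_\mu(1+|w|^2)^3\exp\Big(\frac n2\Big(\mu+\sup_{|w'-w|\le2\mu}U^{(1)}(w')\Big)\Big).
\]
Define $K(w)=H(w)\overline{H(\bar w)}\,e^{-n\eps(w-x_1)^2/2}$. This function is entire and non-negative on $\R$, with $K(x_1)=1$.

We bound the supremum by each constraint in \eqref{eq:obstacle} in turn, using (F3) for the third. For large $n$, the supremum and the prefactors add at most $C\mu(1+|w|^2)$ to the resulting bound on $n^{-1}\log|K|^2$, with $C$ independent of $\mu$. The Gaussian factor adds $\eps U_{x_1}$, see \eqref{eq:harm}, and $U_{x_1}\le|w|^2-1/2$. For small $\mu$ and large $n$ we obtain
\begin{align}
n^{-1}\log|K(w)|^2&\le a|w|^2-1-\eps/8,\label{eq:K1}\\
n^{-1}\log|K(w)|^2&\le a(\im w)^2+(1-\eps/8)\beta_1-\tfrac\eps2(\re w-x_1)^2,\label{eq:K2}\\
n^{-1}\log|K(w)|^2&\le\gamma-\tfrac\eps2(w-x_1)^2\qquad(w\in\R).\label{eq:K3}
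\end{align}
In the same way, (F3) gives $|K|^2\le e^{n\gamma}$ on the disc $|w-x_1|\le\mu$. By Cauchy's estimate, $K\ge1/2$ on an interval of length $c\mu e^{-n\gamma/2}$ around $x_1$. Hence $\int_0^\infty K\ge e^{-n\gamma}$ for large $n$.

\emph{Step 2: an entire step function.} For real $w\notin(0,x)$, inequality \eqref{eq:K3} yields
\begin{equation}\label{eq:tail}
K(w)\le\exp(-12n\gamma-n\eps(w-x_1)^2/8).
\end{equation}
Thus $Z=\int_0^\infty(K(t)-K(-t))\,dt\ge e^{-n\gamma}/2$. Define the even entire function
\[
\Psi(w)=Z^{-1}\int_0^w(K(t)-K(-t))\,dt .
\]
Since $K\ge0$ on $\R$, \eqref{eq:tail} shows that $|1-\Psi|\le1+o(1)$ on $[0,x]$, and that $w|1-\Psi(w)|=o(1)$ uniformly on $[x,\infty)$. Therefore
\begin{equation}\label{eq:bias}
\sup_{w\ge0}w|1-\Psi(w)|\le x+o(1).
\end{equation}
Integrate \eqref{eq:K1} along the segment from $0$ to $w$. For $\re w\ge0$, integrate \eqref{eq:K2} along the horizontal ray from $w$ to $+\infty$, and then use evenness. With $\beta_2=(1-\eps/8)\beta_1+2\gamma<\beta_1$, we get for all $w\in\C$
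\begin{equation}\label{eq:Psi}
|\Psi(w)|^2\le C|w|^2e^{n(a|w|^2-1)},\qquad(1+|\re w|)^2|1-\Psi(w)|^2\le Ce^{n(a(\im w)^2+\beta_2)}.
\end{equation}

\emph{Step 3: unbiased estimation.} For $\zeta\in\C^D$ put $g(\zeta)=\Psi(w)\zeta$, where $nw^2=\sum_j\zeta_j^2$. As $\Psi$ is even, $g$ is entire, and it is real on $\R^D$. From $n|w|^2\le|\zeta|^2$ and $n\re(w^2)=|\re\zeta|^2-|\im\zeta|^2$ we obtain
\[
n(\im w)^2\le|\im\zeta|^2,\qquad|\zeta|^2\le n(\re w)^2+2|\im\zeta|^2 .
\]
Together with \eqref{eq:Psi} these give, for $\vartheta\in\R^D$,
\[
|g(\zeta)|^2\le C|\zeta|^4e^{a|\zeta|^2-n},\qquad|g(\vartheta+\zeta)-\vartheta|^2\le2|\zeta|^2+C(n+|\zeta|^2)e^{a|\zeta|^2+n\beta_2}.
\]
Since $a<1$, (F4) provides $f$ with $\E_\vartheta f=g(\vartheta)$ and $\E_0|f|^2=O(e^{-n})$. Then (i) is \eqref{eq:bias}. Apply (F4) also to $g(\vartheta+\cdot)-\vartheta$. By completeness of the Gaussian location family, the resulting function is $f(\vartheta+\cdot)-\vartheta$. Hence $\E_\vartheta|f-\vartheta|^2\le Cne^{n\beta_2}$. This is $o(sn)$ because $\beta_2<\beta$. \qed

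\subsection{Proof of the upper bound in Theorem \ref{thm:sparse}}
It suffices to prove the last assertion of the theorem. By Lemma \ref{lem:coupling} we may assume that $Y\sim\N(\sqrt T\Phi,\bar P)$. All bounds below are uniform on $\mathcal P(\Lag^q,s)$.

\emph{Variance.} Fix a partition. It has at most $q+1$ blocks, of dimension at most $m^2b$, and $\Phi$ is non-zero on at most $s$ of them. The standardised blocks have a joint covariance of bounded norm. By Lemmas \ref{lem:rule}(ii) and \ref{lem:variance}, every linear form with bounded coefficients in the transformed vector has variance
\[
O(qe^{-n})+o(s^2n)=o(s^2n).
\]
The same holds for the average over the partitions.

\emph{Bias.} Let $h$ be the bias of the transformed block $B$, and let $j=|\supp\Phi\cap B|$. By Lemma \ref{lem:rule}(i), $h$ is a multiple of $\Phi_B$, and
\[
h^\top(\bar P_{B,B})^{-1}h\le(x+o(1))^2n .
\]
In particular $|h|\le C\sqrt n$ and $\|h\|_1\le C\sqrt{jn}$. Hence
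\begin{equation}\label{eq:bad}
|Ah|\le C\sqrt{jn}\le x\sqrt{\kappa n}\,j+C_1\sqrt n,
\end{equation}
where $C_1$ does not depend on $b$. Blocks with $j=0$ have no bias.

Call a block with $j\ge1$ \emph{good} if all its non-zero coefficients have positive lags at distance more than $\ell$ from the lags outside the block. The Schur complement formula gives
\[
(1+\eps)(\bar P_{B,B})^{-1}=\I^\circ_{B,B}-\I^\circ_{B,B^c}(\I^\circ_{B^c,B^c})^{-1}\I^\circ_{B^c,B}.
\]
The reference autocovariances are summable. So for good blocks $|\I^\circ_{B^c,B}h|\le t_\ell|h|$, where $t_\ell\to0$ as $\ell\to\infty$, independently of $b$ and $q$. Fix $\ell$ so large that $h^\top\I^\circ h\le(1+\eps)^2h^\top(\bar P_{B,B})^{-1}h$ for good blocks. By \eqref{eq:kappa}, they satisfy
\[
|Ah|\le(1+\eps)(x+o(1))\sqrt{\kappa n}\,j .
\]
A given lag is within $\ell$ of another block in at most $2\ell$ of the $b$ partitions, and at most $m^2$ relations have lag zero. So on average at most $2\ell s/b+m^2$ blocks with $j\ge1$ fail to be good. Using \eqref{eq:bad} for these, and adding the variance, we find
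\[
\sqrt T\,|A(\check\Phi-\Phi)|\le\big((1+\eps)x\sqrt\kappa+2C_1\ell/b+o_p(1)\big)s\sqrt n .
\]

The bounds on $\|h\|_1$ and on the variance also give $\check\varphi(z)-\varphi(z)=O_p(\psi_T)$. Since $\psi_T\to0$ and $\varphi(z)\to\varphi^\circ(z)$, we have $\check\tau-\tau=A(\check\Phi-\Phi)+o_p(\psi_T)$. Now take $\eps$ small, $x$ close to $\sqrt{\rho(\beta)}$, and then $b$ large. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:sparse}}
We obtain least favourable priors from the duality between two-point bounds and additive estimators \cite{juditsky,polyanskiy}. Polyanskiy and Wu \cite{polyanskiy} also combine this duality with complex analysis.

\begin{lemma}\label{lem:prior}
Assume \eqref{eq:regime} and let $0<x<\sqrt{\rho(\beta)}$. Let $N$ be of exact order $q$ and $N\alpha$ of exact order $s$. Put $\Lambda=\sqrt n\min(n,s)^{1/4}$. For large $T$ there is a probability measure $\nu$ on $[-\Lambda,\Lambda]$ with mean $x\sqrt n$ and the following property. If $\vartheta_1,\dots,\vartheta_N$ are independent with law $(1-\alpha)\delta_0+\alpha\nu$, and $\xi\sim\N(0,\Id)$ is independent of them, then the total variation distance between $\vartheta+\xi$ and $-\vartheta+\xi$ tends to zero.
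\end{lemma}
\begin{proof}
Let $p$ be the density of $\vartheta_1+\xi_1$, and put
\[
\Delta(\nu)=\int\frac{(p(y)-p(-y))^2}{p(y)+p(-y)}\,dy .
\]
This bounds the squared Hellinger distance between $p$ and its reflection. Let $t=1/(N\alpha^2\Lambda n)$. For bounded odd functions $f$ define
\[
\mathcal L(\nu,f)=\int\vartheta\,d\nu-\alpha^{-1}\int fp+t\int f^2p .
\]
Pointwise minimisation gives $\inf_f\mathcal L=\int\vartheta\,d\nu-\Delta(\nu)/(8t\alpha^2)$. The function $\mathcal L$ is convex in $f$, and continuous and affine on the compact convex set of measures $\nu$. By the minimax theorem \cite{fan}, $\max_\nu\inf_f\mathcal L=\inf_f\max_\nu\mathcal L$.

Suppose this value is at least $x\sqrt n$. Then some $\nu$ has mean at least $x\sqrt n$ and $\Delta(\nu)\le8t\alpha^2\Lambda=8/(Nn)$. Mixing with $\delta_0$ adjusts the mean and, by convexity, does not increase $\Delta$. Since $N\Delta(\nu)\to0$, the claim follows.

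Suppose instead that the value is below $x\sqrt n$ along a subsequence. Choose $f$ with $\max_\nu\mathcal L<x\sqrt n$, and let $g$ be the odd entire function that extends $\vartheta\mapsto\E_\vartheta f$. Taking $\nu=\delta_{\pm\vartheta}$ gives
\[
|\vartheta-g(\vartheta)|+t(1-\alpha)\E_0f^2+t\alpha\E_\vartheta f^2\le x\sqrt n\qquad(|\vartheta|\le\Lambda).
\]
Hence $\E_0f^2\le e^{-n+o(n)}$, $\E_\vartheta f^2\le se^{o(n)}$ and $|g(\vartheta)|\le e^{o(n)}$ for $|\vartheta|\le\Lambda$. The Cauchy--Schwarz inequality gives $|g(\vartheta+\zeta)|^2\le e^{|\zeta|^2}\E_\vartheta f^2$ for $\zeta\in\C$. So the subharmonic functions $U^{(n)}(w)=n^{-1}\log|g(\sqrt n\,w)|^2$ satisfy \eqref{eq:obstacle} up to $o(1)$. The first constraint holds everywhere, and the other two hold for $|\re w|\le\Lambda/\sqrt n\to\infty$.

Fix $x_1\in(x,\sqrt{\rho(\beta)})$. Then $g(\sqrt n\,x_1)\ge(x_1-x)\sqrt n$, so $U^{(n)}(x_1)\ge0$ eventually. By (F2) there is a subsequential limit $U$ with $U(x_1)\ge0$. Continuous upper bounds pass to $U$ almost everywhere, and then everywhere by the mean value inequality. This gives the first two constraints. Applied to the bound in (F3), it gives the third. Thus $U\in\U_\beta$ and $U(x_1)=0$, which contradicts $x_1^2<\rho(\beta)$.
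\end{proof}

We now embed these priors in the SVAR model. Fix $\eps\in(0,1/2)$ and $0<x<\sqrt{\rho(\beta)}$. Choose $h$ with $j$ non-zero entries, all at positive lags, such that $h^\top\I^\circ h=1$ and $|Ah|\ge(1-\eps)\sqrt\kappa\,j$. Let $h^{(k)}$ be $h$ with all lags increased by $k$, so that $h^{(k)}(z)=z^kh(z)$.

Fix a large integer $\ell$. Among the multiples $k$ of $\ell$ in $[0,q/2]$, a fixed positive proportion have $z^k$ in one short arc. Subtracting the smallest of them gives multiples $k_1,\dots,k_N$ of $\ell$, with $N$ of exact order $q$, for which $z^{k_i}$ is close to $1$. If the arc is short enough, then $|Ah^{(k_i)}-Ah|\le\eps|Ah|$. If $\ell$ is large enough, the $h^{(k_i)}$ have disjoint supports. By summability of the autocovariances, their Gram matrix with respect to $\I^\circ$ is then at most $(1+\eps)^2\Id$.

Take $\vartheta$ from Lemma \ref{lem:prior} with $\alpha=(1-\eps)s/(jN)$, and consider the two priors
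\[
\theta^\pm=\pm(1+\eps)^{-1}\sum_i\vartheta_ih^{(k_i)} .
\]
The experiment $\N(\theta^+,(\I^\circ)^{-1})$ has information at most $\Id$ for $\vartheta$, so it can be simulated from $\vartheta+\xi$. Therefore the two mixtures are at total variation distance $o(1)$.

With probability tending to one, $\theta^\pm$ has at most $s-|\Lag^\circ|$ non-zero entries. In that case $|\theta^\pm|^2+\|\theta^\pm\|_1\le Csn^{3/2}\le C\sqrt q$, because $s=\sqrt q\,e^{-n/2}$. So the parameter lies in $\mathcal P(\Lag^q,s)$ and satisfies \eqref{eq:local}. Condition the priors on this event. By Lemma \ref{lem:transfer}, the two mixtures of the laws $\mathbb P_\theta$ are also at distance $o(1)$.

Before conditioning, the variance of $A\theta^\pm$ is $O(s\Lambda^2)=o(s^2n)$. The Taylor remainder in $\sqrt T(\tau-\tau^\circ)$ is $O(s^2\Lambda^2/\sqrt T)=o(s\sqrt n)$. Thus $\tau=\tau^\circ\pm a_T+o_p(\psi_T)$ under the two priors, where $a_T=\E[A\theta^+]/\sqrt T$ satisfies
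\[
|a_T|\ge\frac{(1-\eps)^3}{1+\eps}\,x\,s\sqrt{\kappa n/T}.
\]
For all vectors $y,a$ we have $\min(|y-a|^2,M)+\min(|y+a|^2,M)\ge\min(2|a|^2,M)$. Hence, for $M\ge2$, the average of the two Bayes risks of any estimator is at least
\[
\frac{(1-\eps)^6}{(1+\eps)^2}\,\frac{x^2}{\rho(\beta)}-o(1).
\]
Letting $\eps\to0$ and $x^2\to\rho(\beta)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:dense}}
Put $d=|\Lag|$ and $W=\acov^\Lag/d$, so that $c\le\tr W\le C$. The maps $A$ and $h\mapsto h(z)$ have norm $O(\sqrt d)$ on $\R^\Lag$. By Lemma \ref{lem:coupling} and Taylor's formula,
\[
\sqrt{T/d}\,(\hat\tau^\Lag-\tau)=A\I^{-1}S'/\sqrt d+o_p(1)
\]
uniformly. By \eqref{eq:info}, the leading term is centred Gaussian with covariance $W+o(1)$. This proves the upper bound.

For the lower bound, fix $K>0$. Draw $t\sim\N(0,K\Id)$ in $\R^r$ and put $\theta^t=(\I^\circ)^{-1}A^\top t/\sqrt d$. Then $|\theta^t|\le C|t|$ and $A\theta^t/\sqrt d=Wt$. If $s\ge d$, take $\theta=\theta^t$. If $s^2/d\to\infty$, put $a=(\sqrt d/s)^{1/2}\to0$ and define $\theta$ by independent rounding. Entries with $|\theta_i^t|\ge a$ are kept. Every other entry becomes $a\operatorname{sign}\theta^t_i$ with probability $|\theta_i^t|/a$, and zero otherwise.

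Given $t$, the errors $\zeta_i=\theta_i-\theta_i^t$ are independent, centred and bounded by $a$, with variances at most $a|\theta_i^t|$. The expected size of the support is at most $\|\theta^t\|_1/a=o(s)$. Also $\E\|\theta\|_1+\E|\theta|^2=O(\sqrt d)$ and $A\zeta=o_p(\sqrt d)$. Thus, in both cases, the parameter lies in $\mathcal P(\Lag,s)$ with probability tending to one, and \eqref{eq:local} holds with probability close to one if $C_0$ is large. Moreover $\sqrt{T/d}\,(\tau-\tau^\circ)=Wt+o_p(1)$.

The rounding cannot be detected. Choose $c_0>0$ with $(\I^\circ)^{-1}\succeq c_0\Id$, and let $\zeta'$ be an independent copy of $\zeta$ given $t$. The $\chi^2$-divergence of the mixture $\E\,\N(\theta,c_0\Id)$ from $\N(\theta^t,c_0\Id)$ is
\[
\prod_i\E e^{\zeta_i\zeta_i'/c_0}-1\le\exp(Ca^2|\theta^t|^2)-1\to0 .
\]
Adding independent Gaussian noise shows that $\E\,\N(\theta,(\I^\circ)^{-1})$ is within $o(1)$ of $\N(\theta^t,(\I^\circ)^{-1})$ in total variation.

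By Lemma \ref{lem:transfer} and dominated convergence, the truncated minimax risk is therefore at least, up to $o(1)$, the Bayes risk for estimating $Wt$ from $\N(\theta^t,(\I^\circ)^{-1})$. The posterior of $Wt$ is Gaussian with covariance $W_K=W(W+K^{-1}\Id)^{-1}W$, and $0\preceq W-W_K\preceq K^{-1}\Id$. By Anderson's lemma \cite[Lemma 8.5]{vaart} and the inequality $\min(y,M)\ge y-y^2/M$, this Bayes risk is at least
\[
\tr W_K/\tr W-3/M\ge1-r/(cK)-3/M .
\]
Let $K\to\infty$ and then $M\to\infty$. \qed

\begin{thebibliography}{99}\small
\bibitem{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{berk} K. N. Berk. Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 1974.
\bibitem{cai99} T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 1999.
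\bibitem{caiguo} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 2017.
\bibitem{cailow04} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 2004.
\bibitem{cailow11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{coifman} R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer, 1995.
\bibitem{cct} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 2017.
\bibitem{cctv} O. Collier, L. Comminges, A. B. Tsybakov and N. Verzelen. Optimal adaptive estimation of linear functionals under sparsity. \emph{Ann. Statist.} 46, 2018.
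\bibitem{online} Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040, 2019.
\bibitem{donoho} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{guo} F. R. Guo and E. Perkovi\'c. Efficient least squares for estimating total effects under linearity and causal sufficiency. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{horm1} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{horm2} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
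\bibitem{jin} J. Jin, C.-H. Zhang and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{juditsky} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2009.
\bibitem{lnp} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{lewis} R. Lewis and G. C. Reinsel. Prediction of multivariate time series by autoregressive model fitting. \emph{J. Multivariate Anal.} 16, 1985.
\bibitem{mareis} L. Mareis, N. Sturma and M. Drton. Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931, 2026.
\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
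\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{process} N.-D. Reiter, A. Gerhardus, J. Wahl and J. Runge. Causal inference on process graphs, Part I. arXiv:2305.11561, 2023.
\bibitem{source} N.-D. Reiter, J. Wahl, G. C. Hegerl and J. Runge. Asymptotic uncertainty in the estimation of frequency domain causal effects for linear processes. arXiv:2406.18191, 2024.
\bibitem{vaart} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{yu} S. Yu, Y. Chen, J.-H. Du and G. Li. Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531, 2026.
\end{thebibliography}
\end{document}
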